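\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumitem}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\PMD}{\operatorname{PMD}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\title{One Attention Matrix Suffices: A Short Proof that Softmax Attention Implements Inexact Tabular Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mirror-descent policy update, a table lookup, and a sample mean are all weighted averages, so one attention matrix can carry all three. We use this to simplify the proof of the realization theorem of Sui, Tang, and Chen: a fixed causal-softmax decoder runs policy mirror descent with a one-step critic, up to explicit residuals. The setting is theirs: a finite discounted MDP, a positive initial policy, bounded initial values, fresh generative samples, structured tokens, and caps on rewards, rounds, step sizes, and sample counts.

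Our decoder has two single-head layers that share an attention matrix $W$, and it has no feed-forward map or normalization. Its actor is $Wb$ and its critic is $W(\rho+\gamma Wq)$, where $b,\rho,q$ are the action labels, rewards, and values in the prompt. The original residual bounds follow from these formulas, one leakage inequality, and Hoeffding's inequality. We also derive the accompanying returned-policy theorem, with the same constants, from a single recursion whose last iterate is chosen to be the true value of the returned policy.
\end{abstract}

\section{Introduction}
A network that runs a control algorithm must do several jobs with the same weights, and its outputs must remain valid inputs for the next round. One way to arrange this is to build a circuit for each job and gate the circuits by token role. The proof must then account for every circuit and every gate. For policy mirror descent (PMD) with a one-step critic, this separation is unnecessary.

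The algorithm, called Q-TD-PMD \citep{liu2025}, alternates the update
\begin{equation}
\PMD_\eta(\pi,Q)(a\mid s)=\frac{\pi(a\mid s)e^{\eta Q(s,a)}}{\sum_{c}\pi(c\mid s)e^{\eta Q(s,c)}}
\label{eq:pmd}
\end{equation}
with one Bellman backup under the new policy. \citet{sui2026} give two theorems about it on finite discounted MDPs. The first, which gives their paper its title, says that a fixed causal-softmax decoder executes the loop inexactly, given generative samples and resource caps. The second, which their Appendix~A calls the main theorem, bounds the loss of the returned policy. We prove both.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,font=\small,
 box/.style={draw=black!55,rounded corners=2pt,thick,align=center,inner sep=5pt}]
\node[box] (mem) {memories\\$\log\widehat\pi_k,\ Q_k,\ \eta_k$};
\node[box,right=3cm of mem] (tr) {transitions\\$(s,a,r,s',a')$};
\node[box,right=3cm of tr] (ro) {readouts\\$(s,a)$};
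\draw[->,thick] (tr) -- node[above] {lookup of $(s',a')$} (mem);
\draw[->,thick] (ro) -- node[above] {sample mean} (tr);
\draw[->,thick] (mem) to[out=115,in=65,looseness=5] node[above] {PMD weights} (mem);
\end{tikzpicture}
\caption{\textbf{Three jobs in one matrix.} An arrow shows where a token attends. The jobs occupy different rows of $W$, and the critic follows two arrows in succession.}
\label{fig:overview}
\end{figure}

The simplification has three parts. \textbf{First}, every token carries an address and a pointer, so one score formula with one margin serves the actor and both stages of the critic (Figure~\ref{fig:overview}). The whole network then has a closed form. \textbf{Second}, we form the temporal-difference (TD) target at every token, whether or not that token is a transition. The unwanted targets lie in the same interval as the wanted ones, so no gate is needed, and the value table stays bounded automatically. \textbf{Third}, the returned policy does not depend on the last value table. Replacing that table by the policy's true value makes the policy loss one more term of the value-error recursion.

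\section{Related Work}
The closest work is \citet{sui2026}. We take from it the two statements, the actor score $\log\pi+\eta Q$, the plan of looking up successor values before averaging, the measurement of leakage by a ratio of exponential sums, and the sampling argument. Their decoder has two heads, a role-gated ReLU map, four score margins, and width $6S+6A+14$ for $S$ states and $A$ actions. Ours has one head, no such map, one margin, and width $2S+3A+7$. Depth and head dimension are unchanged.

Table~\ref{tab:map} lists constructions for neighboring algorithms. \citet{xie2026} already keep an attention matrix constant across layers by letting the scores read only fields that are never overwritten, and we use that device. Selecting tokens by content and averaging over them is a basic operation in \citet{weiss2021}, and pointer-based reads appear in \citet{giannou2023}. The approximation of hard selection by softmax is studied by \citet{yang2024}.

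\begin{table}[t]\centering\footnotesize
\caption{Explicit constructions for reinforcement-learning updates. Only the last two rows concern the same theorem.}
\label{tab:map}
\begin{tabular}{@{}lllcl@{}}\toprule
Work & Update & Attention & Heads & Feed-forward\\\midrule
\citet{liang2026} & SARSA, actor--critic & linear & 1 & none\\
\citet{xie2026} & weighted TD & softmax with a position shift & 1 or 2 & none\\
\citet{anand2026} & tabular Q-learning & causal, hard limit & $O(1)$ & ReLU\\
\citet{mo2026} & soft Q-learning & masked softmax, then linear & 1 & none\\
\citet{sui2026} & Q-TD-PMD & causal softmax & 2 & gated ReLU\\
This paper & Q-TD-PMD & causal softmax & 1 & none\\\bottomrule
\end{tabular}
\end{table}

The returned-policy bound belongs to the classical analysis of approximate value iteration \citep{bertsekas1996,scherrer2012}, which \citet{ampi2012} extend to inexact greedy steps. The usual proof, followed by Sui et al., has two halves: a recursion for the value error, and a policy-loss lemma of the type in \citet{singh1994}. Nearest to our argument is Lemma~3.7 of \citet{liu2025}, which bounds the policy loss of exact TD-PMD by its last two value errors. We use the same contraction estimates, arranged so that the second half is an instance of the first.

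\section{Realization by one attention matrix}
\label{sec:real}
Consider an MDP with states $1,\dots,S$, actions $1,\dots,A$, kernel $P$, discount $\gamma\in[0,1)$, and rewards $|r|\le R_{\max}$, where $R_{\max}>0$. Put $B=R_{\max}/(1-\gamma)$. The Bellman operators
\begin{align*}
(\F^\pi Q)(s,a)&=r(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}\ip{\pi(\cdot\mid s')}{Q(s',\cdot)},\\
(\F Q)(s,a)&=r(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}\max_{a'}Q(s',a')
\end{align*}
are $\gamma$-contractions in the sup norm, with fixed points $Q^\pi$ and $Q^\star$ \citep{bertsekas1996}.

Round $k$ starts from $(\widehat\pi_k,Q_k)$ and a step size $\eta_k$. An actor call returns $\widehat\pi_{k+1}$, the environment supplies a packet of transitions, and a critic call returns $Q_{k+1}$. The residuals of the two calls are
\[
\zeta_k=\max_s\norm{\widehat\pi_{k+1}(\cdot\mid s)-\PMD_{\eta_k}(\widehat\pi_k,Q_k)(\cdot\mid s)}_1,
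\qquad
\delta_k=\norm{Q_{k+1}-\F^{\widehat\pi_{k+1}}Q_k}_\infty.
\]
We collect the conditions used by \citet{sui2026} in one definition. A run with rounds $k=0,\dots,K-1$ is \emph{admissible} if:
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item $\widehat\pi_0$ is a strictly positive policy, $\norm{Q_0}_\infty\le B$, and $0\le\eta_k\le\eta_{\max}$;
\item each packet has at least $m\ge1$ transitions from every pair $(s,a)$, and at most $M$ in total;
\item given everything before the packet, its transitions are independent, and one from $(s,a)$ has $s'\sim P(\cdot\mid s,a)$ and $a'\sim\widehat\pi_{k+1}(\cdot\mid s')$.
\end{itemize}
Step sizes and sample counts may depend on the past. The counts are set before the packet is drawn.

\paragraph{Tokens.}
A token has an \emph{address} $u=(\sigma,b,f)\in\R^S\times\R^A\times\R$, a \emph{pointer} $v\in\R^{S+A+1}$, scalars $\ell,q,h,\rho$, and output fields $p\in\R^A$ and $z\in\R$ that start at zero. This makes $2S+3A+7$ coordinates. With $e_s,e_a$ denoting one-hot vectors, the three kinds of token are
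\[
\begin{array}{@{}lcccccc@{}}\toprule
 & u & v & \ell & q & h & \rho\\\midrule
\text{memory }(s,a) & (e_s,e_a,1) & (e_s,0,0) & \log\widehat\pi_k(a\mid s) & Q_k(s,a) & \eta_k & 0\\
\text{transition }(s,a,s',a') & (e_s,e_a,0) & (e_{s'},e_{a'},1) & 0&0&0& r(s,a)\\
\text{readout }(s,a) & (0,0,0) & (e_s,e_a,-1) & 0&0&0&0\\\bottomrule
\end{array}
\]
The actor prompt lists the $SA$ memories in lexicographic order. The critic prompt continues with the transitions and then the $SA$ readouts.

\paragraph{Decoder.}
There are two residual attention layers, each with one head. In both, token $i$ has query $(\tau v_i,f_i,h_i)$ and key $(u_i,\ell_i,q_i)$, where $\tau>0$ is a constant. These are linear maps into $\R^{S+A+3}$, and we absorb the usual score scaling into the query. The causal attention weights are
\begin{equation}
W_{ij}\propto\exp\bigl(\tau\ip{v_i}{u_j}+f_i\ell_j+h_iq_j\bigr)\quad(j\le i),
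\qquad W_{ij}=0\quad(j>i),
\label{eq:W}
\end{equation}
with rows summing to one. Layer~1 averages the values $(b_j,\gamma q_j)$ and adds the result to $(p_i,\rho_i)$. Layer~2 averages the updated $\rho_j$ and adds the result to $z_i$. No field in \eqref{eq:W} is ever modified, so both layers use the same $W$. Stacking the input fields over tokens, the outputs are exactly
\begin{equation}
\boxed{\;p=Wb,\qquad z=W(\rho+\gamma Wq).\;}
\label{eq:closed}
\end{equation}
The actor returns the field $p$ of memory $(s,A)$ as $\widehat\pi_{k+1}(\cdot\mid s)$. The critic returns the field $z$ of readout $(s,a)$ as $Q_{k+1}(s,a)$.

The residuals are governed by
\begin{equation}
R^{\rm act}_k=(S-1)e^{2\eta_kB-\tau},\qquad
R_1=(SA-1+M)e^{-\tau},\qquad
R_2=\frac{M+2SA}{m}\,e^{-\tau},
\label{eq:R}
\end{equation}
and by the leakage bounds $\lambda_1=R_1/(1+R_1)$ and $\lambda_2=R_2/(1+R_2)$.

\begin{theorem}[Causal realization]\label{thm:real}
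Fix $S,A,\gamma,R_{\max}$, the caps $K,\eta_{\max},m,M$, a level $\alpha\in(0,1)$, and a margin $\tau>0$. The weights of the decoder depend only on $(S,A,\gamma,\tau)$. For every MDP with these parameters and every admissible run, each $\widehat\pi_k$ is a strictly positive policy, $\norm{Q_k}_\infty\le B$, and
\begin{equation}
\zeta_k\le\frac{2R_k^{\rm act}}{1+R_k^{\rm act}}\qquad\text{for all }k<K.
\label{eq:actor}
\end{equation}
With probability at least $1-\alpha$,
\begin{equation}
\delta_k\le2B(\gamma\lambda_1+\lambda_2)+B\sqrt{\frac{2\log(2SAK/\alpha)}{m}}\qquad\text{for all }k<K.
\label{eq:critic}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:real}. Any routing tolerance $\epsilon\in(0,1)$ can be met before $P$, $r$, and the history are known: the choice $\tau=2\eta_{\max}B+\log(2(M+2SA)/\epsilon)$ makes each quantity in \eqref{eq:R} at most $\epsilon/2$, so $\zeta_k,\lambda_1,\lambda_2\le\epsilon$.

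\subsection{Recovering the original certificates}
Theorem~1 of \citet{sui2026}, read with their Appendix~B, asserts \eqref{eq:actor} and \eqref{eq:critic} with four positive margins $\kappa,\nu,\tau_1,\tau_2$ and the bounds
\begin{align*}
R^{\rm act}_k&\le(S-1)e^{-\kappa+2\eta_kB}+Se^{-(\kappa+\nu)+\eta_kB},\\
R_1&\le(S+A-2)e^{-\tau_1}+(S-1)(A-1)e^{-2\tau_1}+Me^{-3\tau_1},\\
R_2&\le(M/m)e^{-\tau_2}+(2SA/m)e^{-3\tau_2}.
\end{align*}
Given any such margins, take $\tau=\max\{\kappa,3\tau_1,3\tau_2\}$. Then the quantities in \eqref{eq:R} satisfy all three bounds. The first is immediate. In the other two, every exponential is at least $e^{-\tau}$, and the coefficients sum to $SA-1+M$ and $(M+2SA)/m$. Thus Theorem~\ref{thm:real} contains the original statement with its constants.

\section{Returned-policy control from one recursion}
Let $E_k=\norm{Q^\star-Q_k}_\infty$. The greedy defect of round $k$ and its maximum after one transition are
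\[
g_k(s)=\max_aQ_k(s,a)-\ip{\widehat\pi_{k+1}(\cdot\mid s)}{Q_k(s,\cdot)},
\qquad
\bar g_k=\max_{s,a}\E_{s'\sim P(\cdot\mid s,a)}\,g_k(s').
\]
By definition, $\norm{\F Q_k-\F^{\widehat\pi_{k+1}}Q_k}_\infty=\gamma\bar g_k$. The next statement is Theorem~2 of \citet{sui2026}.

\begin{theorem}[Returned-policy bound]\label{thm:last}
In a finite discounted MDP, for any $T\ge1$, any tables $Q_0,\dots,Q_{T-1}$, and any policies $\widehat\pi_1,\dots,\widehat\pi_T$,
\begin{equation}
(1-\gamma)\norm{Q^\star-Q^{\widehat\pi_T}}_\infty
\le2\gamma^TE_0+2\sum_{k=0}^{T-2}\gamma^{T-1-k}(\delta_k+\gamma\bar g_k)+\gamma\bar g_{T-1}.
\label{eq:last}
\end{equation}
\end{theorem}

\subsection{Why the last table can be chosen freely}
The value-error recursion holds for arbitrary tables, and $Q_T$ does not occur in \eqref{eq:last}. The proof in Appendix~\ref{app:last} may therefore take $Q_T=Q^{\widehat\pi_T}$. Then $E_T$ is the policy loss, and $\delta_{T-1}$ is bounded by value errors already present in the recursion. This is why no final critic residual appears, and why no resolvent identity or separate policy-loss lemma is needed.

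\section{Scope and Boundaries}
Three limits apply. \textbf{First}, Theorem~\ref{thm:real} has the restrictions of the original: real arithmetic, structured tokens, generative coverage, and prompts of bounded length. Each round is tokenized afresh, which includes taking $\log\widehat\pi_k$. \textbf{Second}, the discount must be supplied to the decoder, and we placed it in one weight. To supply it through the prompt, give every token an extra field holding $\gamma q$ and let layer~1 average that field. Formula~\eqref{eq:closed} is unchanged, and one decoder then serves every discount up to a given cap below one. \textbf{Third}, we reprove the two numbered theorems only. The LayerNorm compilation, support-floor argument, training analysis, and experiments of \citet{sui2026} are separate results that we do not treat.

\section{Discussion}
\paragraph{Why no gate is needed.}
The entry of $\rho+\gamma Wq$ at a memory or readout token is not a TD target, and a little of it leaks into the answer. It still lies in $[-B,B]$, because $W$ is stochastic and $R_{\max}+\gamma B=B$. The leakage estimate uses nothing else about it. The residual connection can therefore form the target, and the same observation shows that $Q_{k+1}$ is a valid input for the next round.

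\paragraph{Why one head is enough.}
The two data-dependent terms in \eqref{eq:W} are multiplied by $f_i$ and $h_i$, which vanish outside the memories. The PMD score thus never reaches a transition or readout row. Conversely, the causal mask lets a memory see only memories, so the actor averages one-hot vectors and always returns a probability vector. The last memory of each state serves as its own query, so the actor bound has just one term.

\paragraph{Where the saving lies.}
Most of it is in Theorem~\ref{thm:real}, where the verification of a gated two-head circuit is replaced by the identity \eqref{eq:closed}. The standard proof of Theorem~\ref{thm:last} was already short, and the saving there is one of its two halves.

\section{Conclusion}
In the capped tabular setting with generative samples, one causal attention matrix realizes inexact Q-TD-PMD: the actor applies it once and the critic applies it twice. One recursion then bounds the loss of the returned policy. The only outside results used are Bellman contraction and Hoeffding's inequality.

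\appendix
\section{Complete proof of the returned-policy bound}
\label{app:last}
\begin{proof}[Proof of Theorem~\ref{thm:last}]
Set $Q_T=Q^{\widehat\pi_T}$, so that the left side of \eqref{eq:last} is $(1-\gamma)E_T$. For each $k<T$, the triangle inequality along $Q^\star=\F Q^\star$, $\F Q_k$, $\F^{\widehat\pi_{k+1}}Q_k$, $Q_{k+1}$ gives
\begin{equation}
E_{k+1}\le\gamma E_k+\gamma\bar g_k+\delta_k.
\label{eq:rec}
\end{equation}
Since $Q_T=\F^{\widehat\pi_T}Q_T$, we have $\delta_{T-1}\le\gamma\norm{Q_T-Q_{T-1}}_\infty\le\gamma(E_T+E_{T-1})$. The case $k=T-1$ of \eqref{eq:rec} therefore yields
\[
(1-\gamma)E_T\le2\gamma E_{T-1}+\gamma\bar g_{T-1}.
\]
Add $2\gamma^{T-1-k}$ times \eqref{eq:rec} for each $k\le T-2$. The terms $E_1,\dots,E_{T-1}$ cancel, leaving \eqref{eq:last}.
\end{proof}

\section{Routing and sampling estimates}
\label{app:real}
\begin{proof}[Proof of Theorem~\ref{thm:real}]
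Fix a round $k$ and assume inductively that $\widehat\pi_k$ is a strictly positive policy and $\norm{Q_k}_\infty\le B$.

\medskip\noindent\textbf{Leakage.}
Call the integer $\ip{v_i}{u_j}$ the \emph{match} of $i$ with $j$. Let $G_i$ be the set of $j\le i$ of largest match, and let $W_i^\circ$ be the distribution $W_i$ conditioned on $G_i$. Suppose the total weight outside $G_i$ is at most $R$ times the weight inside. Then $W_i$ is a mixture of $W_i^\circ$ and another distribution, and the latter has mass at most $R/(1+R)$. Hence, in any norm,
\begin{equation}
\Bigl\lVert\sum_jW_{ij}w_j-\sum_jW^\circ_{ij}w_j\Bigr\rVert\le\frac{2R}{1+R}\max_{j\le i}\norm{w_j}.
\label{eq:leak}
\end{equation}
We read $W_i^\circ$ and $R$ from the token table and \eqref{eq:W}.
\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item \emph{Memory $(s,A)$} sees only memories, including all those of state $s$. The match is $1$ on these and $0$ on the rest. Memory $(s,a)$ has unnormalized weight $e^\tau\widehat\pi_k(a\mid s)e^{\eta_kQ_k(s,a)}$, so $W_i^\circ$ is the PMD row \eqref{eq:pmd}. State $s$ contributes at least $e^{\tau-\eta_kB}$ and every other state at most $e^{\eta_kB}$, so we may take $R=R_k^{\rm act}$.
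\item \emph{Transition $(s,a,s',a')$} has $f_i=h_i=0$. Its match is $3$ with memory $(s',a')$ and at most $2$ with the other visible tokens, of which there are at most $SA-1+M$. So $W_i^\circ$ is the point mass at that memory, and we may take $R=R_1$.
\item \emph{Readout $(s,a)$} has $f_i=h_i=0$. Its match is $2$ with the transitions from $(s,a)$, of which there are at least $m$. It is at most $1$ with the other tokens, of which there are at most $M+2SA$. So $W_i^\circ$ is uniform on those transitions, and we may take $R=R_2$.
\end{enumerate}

\noindent\textbf{Actor.}
By \eqref{eq:closed}, $\widehat\pi_{k+1}(\cdot\mid s)$ is an average of the one-hot vectors $b_j$ in which every action has positive weight. It is therefore a strictly positive probability vector. Case~(a) and \eqref{eq:leak}, with $w_j=b_j$ and the $\ell_1$ norm, give \eqref{eq:actor}.

\medskip\noindent\textbf{Critic.}
Put $t=\rho+\gamma Wq$, so that $z=Wt$. As $W$ is stochastic,
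\[
\norm{z}_\infty\le\norm{t}_\infty\le R_{\max}+\gamma B=B.
\]
Thus $\norm{Q_{k+1}}_\infty\le B$, which completes the induction. For a transition $j=(s,a,s',a')$, let $Y_j=r(s,a)+\gamma Q_k(s',a')$, and let $\bar Y_k(s,a)$ be the mean of $Y_j$ over the transitions from $(s,a)$. Case~(b) and \eqref{eq:leak} with $w=q$ give $|t_j-Y_j|\le2\gamma B\lambda_1$. Case~(c) and \eqref{eq:leak} with $w=t$ put $Q_{k+1}(s,a)$ within $2B\lambda_2$ of the mean of these $t_j$. Therefore
\begin{equation}
\norm{Q_{k+1}-\bar Y_k}_\infty\le2B(\gamma\lambda_1+\lambda_2).
\label{eq:route}
\end{equation}

\noindent\textbf{Sampling.}
By Hoeffding's inequality \citep{hoeffding1963}, the mean of $n$ independent variables in $[-B,B]$ differs from its expectation by more than $x$ with probability at most $2e^{-nx^2/(2B^2)}$. Given everything before packet $k$, the $n\ge m$ targets $Y_j$ from $(s,a)$ are independent, lie in $[-B,B]$, and have expectation $(\F^{\widehat\pi_{k+1}}Q_k)(s,a)$. For $x=B\sqrt{2\log(2SAK/\alpha)/m}$, the conditional probability of a deviation greater than $x$ is at most $\alpha/(SAK)$, and so is the unconditional probability. A union bound over $(s,a,k)$ shows that, with probability at least $1-\alpha$, we have $\norm{\bar Y_k-\F^{\widehat\pi_{k+1}}Q_k}_\infty\le x$ for all $k<K$. Adding \eqref{eq:route} gives \eqref{eq:critic}.
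\end{proof}

\end{document}
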